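# On the Vanishing Gap between Quantized and Full-Precision Training of Wide Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether over-parameterization can close the accuracy gap between quantized and full-precision networks is a central question in quantization-aware training. We show that it can in the standard feature-learning limit, where the width $m$ grows under the maximal update parameterization while the depth and the number of steps stay fixed. The hidden weight matrices are rounded to a fixed finite set of levels, possibly one bit, and trained with the straight-through estimator. We assume that the activation and the loss are three times continuously differentiable with polynomial growth, and that the latent weights are initialized with centered rounded values and a positive Lipschitz density near the rounding thresholds. The quantized network then follows the full-precision network trained from the same initial function, with hidden features agreeing up to $m^{-1/4+o(1)}$ and predictions up to $m^{-1/2+o(1)}$. Both exponents are sharp for this algorithm. The same upper bounds hold for a stochastic rounding method that stores only one bit per hidden weight during training. In contrast, `ASkewSGD` and `SGDA`, started from the same quantized network with a fixed tolerance, return the untrained hidden matrices.

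## 1 INTRODUCTION

### 1.1 Towards Lossless Training with One-Bit Weights

Low-precision weights save memory and energy, usually at some cost in accuracy. Experiments indicate that this cost falls as models grow (Wang et al., 2023; Dremov et al., 2025). The usual convergence guarantees do not explain this, since they give either stationarity for a relaxed problem or an error floor set by the quantization grid.

Wong and Wai (2024) compare straight-through training with two constrained methods, `ASkewSGD` and `SGDA`. On models with about ten weights, they observe that the straight-through methods oscillate and the constrained methods are steadier. They conclude by asking for a theory of how over-parameterization affects the number of bits that a deep network needs. We take up this question for wide networks that learn features.

### 1.2 Rounding in Wide Networks: An Obstacle and a Mechanism

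Consider an $m\times m$ hidden matrix with entries of order one. In the feature-learning regime, a training step moves each entry by about $m^{-1/2}$. These small changes are correlated, and together they move the features by order one. If the matrix starts on the grid, rounding it after training erases all of them.

Straight-through training starts instead from latent weights spread around the rounding thresholds. In each row, about $\sqrt m$ of them are close enough to a threshold to cross it. On average these crossings reproduce the full-precision update, with a relative fluctuation of $m^{-1/4}$. A prediction averages over neurons, so one may hope that only the square of this fluctuation survives.

The difficulty is that the algorithm uses no fresh randomness. Each update depends on the earlier crossings, hence on the same latent weights that decide the next ones, and this dependence is discontinuous. Our proof controls this feedback.

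### 1.3 Contributions

All results concern fixed depth, a fixed number of steps and smooth, unquantized activations (Assumptions 1 and 2).

- We prove that straight-through training reproduces the predictions of full-precision training up to $m^{-1/2+o(1)}$, uniformly over bounded inputs (Theorem 1). To our knowledge, this is the first such guarantee for deep networks that learn features. It follows from a theorem on general tensor computations (Theorem 2).
- We obtain the same bounds for binary weights without any latent weights (Theorem 3).
- We show that both exponents in Theorem 1 are attained (Proposition 1). We also show that `ASkewSGD` and `SGDA`, started on the grid with a fixed tolerance, change no quantized weight in this regime (Corollary 1).

## 2 RELATED WORKS

### 2.1 BinaryConnect and Stochastic Rounding

BinaryConnect (Courbariaux et al., 2015) evaluates the gradient at rounded weights and applies it to real-valued latent weights. This is an instance of the straight-through estimator (STE) of Bengio et al. (2013). Li et al. (2017) give bounds for convex losses that in general contain a grid-dependent floor. They also argue that stochastic rounding without latent weights stalls as the step size shrinks. Recent guarantees for methods without full-precision copies have floors as well (Nikdan et al., 2026; Xu et al., 2026).

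Yin et al. (2019) and Jeong et al. (2025) analyze the STE in two-layer models with Gaussian data. Li et al. (2026) study it under geometric assumptions on the loss. None of these results compares quantized and full-precision training as a deep network widens.

### 2.2 Constrained and Convex Formulations

`ASkewSGD` (Leconte et al., 2023) steers each weight into shrinking intervals around the quantization levels. Wong and Wai (2024) modify its constraints and also apply stochastic gradient descent ascent (`SGDA`) to the Lagrangian. These analyses concern stationary points. Bartan and Pilanci (2021) obtain global guarantees for wide two-layer networks with degree-two activations, using a semidefinite program.

### 2.3 Wide Networks

The closest earlier works are Daliri et al. (2024), on two-layer one-bit networks, and Zhang et al. (2022), on a smoothed model of binary weights. Both work in the kernel regime, where features barely move.

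We use the maximal update parameterization of Yang and Hu (2021). Our language for computations is adapted from their tensor programs and from Yang and Littwin (2023). Golikov and Yang (2022) show that the infinite-width limit is unchanged by non-Gaussian initializations, including random signs. Their weights are not rounded after the updates.

### 2.4 Dithering

It is classical that a random offset makes a quantizer linear on average (Gray and Stockham, 1993). This idea underlies uniform estimates in quantized compressed sensing (Xu and Jacques, 2020) and interpretations of the STE through injected noise (Shekhovtsov and Yanush, 2021). In our setting the initialization is the offset, and it is reused throughout training. We also borrow the leave-one-out method for iterative algorithms (Ma et al., 2020).

## 3 PRELIMINARIES

### 3.1 The Network and Its Scaling

For an input $\xi\in\mathbb R^d$, the network computes

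$$h^1=U\xi,\qquad x^l=\phi(h^l),\qquad h^l=m^{-1/2}w^lx^{l-1}\quad(2\le l\le H),\qquad f(\xi)=m^{-1}a^\top x^H. \tag{1}$$

Here $U\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$ are the outer layers, and $w^l\in\mathbb R^{m\times m}$ are the hidden matrices. Full-precision SGD on a loss $\ell(f,y)$ uses the step size $\gamma m$. Define

$$\chi=\partial_f\ell(f(\xi),y),\qquad \delta^H=a\odot\phi'(h^H),\qquad \delta^l=\phi'(h^l)\odot m^{-1/2}(w^{l+1})^\top\delta^{l+1}.$$

The updates are the mini-batch averages of

$$\Delta U=-\gamma\chi\,\delta^1\xi^\top,\qquad \Delta a=-\gamma\chi\,x^H,\qquad \Delta w^l=-\gamma\chi\,m^{-1/2}\delta^l(x^{l-1})^\top. \tag{2}$$

For $v\in\mathbb R^m$ we write $\|v\|=\|v\|_2/\sqrt m$ and $\langle v\rangle=m^{-1}\sum_iv_i$.

**Definition 1.** An event holds *with overwhelming probability* (w.o.p.) if, for every $D>0$, its probability is at least $1-m^{-D}$ for all large $m$. We write $X\prec Y$ if $|X|\le m^\tau Y$ w.o.p. for every $\tau>0$.

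Estimates for indexed families are uniform in the index, so they survive union bounds over polynomially many indices.

### 3.2 Straight-Through Training

**Assumption 1.** The quantizer $Q$ is a nonconstant, nondecreasing, right-continuous step function with a finite set $\Theta$ of thresholds. The initial latent matrices $Z^l$ are independent with i.i.d. entries. Their density $\rho$ is positive and Lipschitz near each threshold, and $\mathbb E\,Q(Z^l_{ij})=0$.

Let $J_\theta$ be the jump of $Q$ at $\theta$, and put $\kappa=\sum_{\theta\in\Theta}J_\theta\,\rho(\theta)>0$. For small $t$,

$$\mathbb E\,Q(Z^l_{ij}+t)=\sum_{\theta\in\Theta} J_\theta\int_{\theta-t}^{\theta}\rho=\kappa t+O(t^2). \tag{3}$$

For $Q=\operatorname{sign}$ and entries uniform on $[-1,1]$, we have $\kappa=1$.

**Assumption 2.**

(a) The functions $\phi$ and $\ell(\cdot,y)$ are $C^3$. They and their first three derivatives grow at most polynomially.

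(b) The numbers $d,H,\gamma$, the number of steps $T$ and the sequence of mini-batches do not depend on $m$.

(c) The initial $U$ and $a$ are independent of the latent matrices and have entries $\prec1$. Each outer layer is either trained by (2) or frozen, with the same choice in all runs being compared.

Part (a) includes tanh, GELU, SiLU and softplus, with the squared or logistic loss. It excludes ReLU. The outer layers contain only $O(m)$ weights. If they are frozen at random signs and $Q=\operatorname{sign}$, every weight in the network is binary.

**Algorithm 1** Straight-Through Training (BinaryConnect)

1: Set $z^l\leftarrow Z^l$ for $2\le l\le H$
2: **for** $t=1,\dots,T$ **do**
3: &emsp;Compute the updates (2) in the network with $w^l=Q(z^l)$
4: &emsp;Set $z^l\leftarrow z^l+\Delta w^l/\kappa$ and update the outer layers
5: **end for**
6: **return** the network with $w^l=Q(z^l)$

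The *reference run* is full-precision SGD on the same mini-batches, started from the same network $w^l=Q(Z^l)$. We mark its quantities with a bar.

## 4 APPROXIMATION GUARANTEES OF STRAIGHT-THROUGH TRAINING

**Theorem 1.** Under Assumptions 1 and 2, for every bounded set $\Xi\subset\mathbb R^d$, every step $t\le T$ and every layer $l$, Algorithm 1 satisfies

$$\sup_{\xi\in\Xi}\|h^l_t(\xi)-\bar h^l_t(\xi)\|\prec m^{-1/4},\qquad \sup_{\xi\in\Xi}|f_t(\xi)-\bar f_t(\xi)|\prec m^{-1/2}. \tag{4}$$

Thus, if the loss is locally Lipschitz in $f$ uniformly over the labels, the training and test losses on bounded inputs also differ by $\prec m^{-1/2}$. No convexity is assumed, and the reference run need not converge.

We prove a statement that does not refer to an architecture. Call a function *tame* if it is $C^2$ and it and its first two derivatives grow at most polynomially.

**Definition 2.** A *program* is a list of vectors $v^1,\dots,v^R\in\mathbb R^m$ generated by rules that do not depend on $m$. The first few are inputs, which are independent of the latent matrices and have entries $\prec1$. For each later index $r$, put $p_i=(v^1_i,\dots,v^{r-1}_i)$. The vector $v^r$ is given by a tame function $F$ and one of two rules.

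- *Averaging line:* $v^r_i=m^{-1}\sum_jF(p_i,p_j)$.
- *Matrix line:* $v^r=m^{-1/2}wx$, where $x$ is an earlier vector and $w$ is built as follows from a latent matrix or its transpose, denoted by $Z$.

The *quantized execution* and the *full-precision execution* use, respectively,

$$w_{ij}=Q\Big(Z_{ij}+\frac{F(p_i,p_j)}{\sqrt m}\Big),\qquad \bar w_{ij}=Q(Z_{ij})+\kappa\,\frac{F(\bar p_i,\bar p_j)}{\sqrt m}. \tag{5}$$

Each execution evaluates $F$ on its own earlier vectors.

**Theorem 2.** Under Assumption 1, every vector of every program satisfies

$$\|v^r\|_\infty+\|\bar v^r\|_\infty\prec1,\qquad \|v^r-\bar v^r\|\prec m^{-1/4},\qquad |\langle v^r\rangle-\langle\bar v^r\rangle|\prec m^{-1/2}.$$

The proof is divided into lemmata in Appendices A and B. Its key step is to reveal the latent weights at finer and finer resolutions, rather than in the order in which training examines them. At each resolution we add the linear response of the reference run to the newly revealed rounding noise. This constructs an approximate quantized run whose errors are conditionally centered. We then show that the true run stays within $m^{-1/2+o(1)}$ of it.

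*Proof of Theorem 1.* Averaging lines include coordinatewise maps, when $F$ ignores its second argument. They also include averages stored as constant vectors, when $F$ ignores its first argument. Take as inputs $a$, the columns of $U$, and the coordinates of a test point $\xi$ as constant vectors.

By (2), the accumulated latent update is $F(p_i,p_j)/\sqrt m$, where $F$ is a fixed linear combination of earlier products $\chi\,\delta_ix_j$. Hence training followed by a forward pass at $\xi$ is a program, and its functions are tame by Assumption 2. Its two executions are Algorithm 1 and the reference run.

Theorem 2 applies to every deterministic sequence $\xi_m\in\Xi$, so its estimates are uniform in $\xi$. W.o.p. all weights are at most $m$, and both networks are then $m^C$-Lipschitz on a ball containing $\Xi$. A union bound over an $m^{-C-1}$-net of $\Xi$ gives (4). □

Clipping binary latent weights to $[-1,1]$, or masking their gradients outside this interval, does not affect the result. The total movement of each entry is $\prec m^{-1/2}$, so w.o.p. no entry meets both a clipping boundary and the threshold.

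Definition 2 also covers residual connections, smooth normalization layers and momentum. It covers Adam applied to the rescaled gradients $\chi\delta_ix_j$, with a fixed positive constant under the square root. It does not cover weight decay on the quantized matrices.

## 5 TRAINING WITHOUT LATENT WEIGHTS

Algorithm 1 stores a real number for each weight. For binary weights, fresh randomness can replace this memory.

**Algorithm 2** One-Bit Training by Random Flips

1: Initialize each $w^l$ with independent uniform signs
2: **for** $t=1,\dots,T$ **do**
3: &emsp;Compute the updates (2) in the current network
4: &emsp;Flip each $w^l_{ij}$ independently with probability $\min\{1,(-w^l_{ij}\,\Delta w^l_{ij})_+\}$
5: &emsp;Update the outer layers
6: **end for**

This is the stochastic rounding method analyzed by Li et al. (2017), applied to $w+2\Delta w$ with saturation at $\pm1$. The factor two compensates for the half of the weights that cannot move in the requested direction. Its state is one bit per hidden weight and $O(m)$ real numbers.

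**Theorem 3.** Under Assumption 2, with the outer layers independent of the initial signs, Algorithm 2 satisfies (4). The reference run is full-precision SGD from the same initial network.

The proof is in Appendix C. There is no conflict with the stalling described by Li et al. (2017), which concerns long runs in a fixed dimension.

## 6 SHARPNESS AND COMPARISON OF THE ALGORITHMS

**An exactly solvable task.** Let $d=1$, $H=2$, $\phi(h)=h^2/2$, $\ell=-f$ and $\gamma=1$. Freeze $U=\sqrt2\,\mathbf 1$ and $a=\mathbf 1$, and take one step on the input $\xi=1$. Use $Q=\operatorname{sign}$ with latent entries uniform on $[-1,1]$.

**Proposition 1.** In this task, the second-layer preactivations and the outputs of Algorithm 1 satisfy, in probability,

$$\sqrt m\,\|h^2_1-\bar h^2_1\|^2\to2\sqrt{2/\pi},\qquad \sqrt m\,(f_1-\bar f_1)\to-3\sqrt{2/\pi}.$$

Hence neither exponent in Theorem 1 can be improved.

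*Proof.* We have $x^1=\mathbf 1$, and the rows evolve independently. Fix a row, let $g=m^{-1/2}\sum_j\operatorname{sign}(Z_{ij})$ be its initial preactivation, and put $b=|g|/\sqrt m\le1$. Each entry receives the update $g/\sqrt m$, so the reference preactivation becomes $2g$.

Exactly $m(1-b)/2$ entries have the sign opposite to $g$ when $g\ne0$. Given the signs, each of them flips independently with probability $b$. The error $e$ in the quantized preactivation therefore satisfies

$$\mathbb E[e\mid g]=-gb,\qquad \operatorname{Var}(e\mid g)=2b(1-b)^2.$$

The binomial fourth moment gives $\mathbb Ee^4=O(1/m)$. All absolute moments of $g$ converge to those of a standard Gaussian, so

$$\sqrt m\,\mathbb Ee^2\to2\sqrt{2/\pi},\qquad \sqrt m\,\mathbb E[2ge+e^2/2]\to(-4+1)\sqrt{2/\pi}.$$

The quantities in the statement are the row averages of $\sqrt m\,e^2$ and $\sqrt m\,(2ge+e^2/2)$. Their variances are $O(m^{-1/2})$, and Chebyshev's inequality finishes the proof. □

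In this task training moves the output from about $1/2$ to about $2$, and $\sqrt m(\bar f_1-2)$ converges in law to $N(0,8)$. Quantizing to one bit thus changes the output by the same order as changing the random seed.

**The constrained methods.** `ASkewSGD` and `SGDA`, as formulated by Wong and Wai (2024), use coordinatewise constraints with a tolerance $\varepsilon>0$. These constraints hold strictly in a neighborhood of each quantization level. While they hold strictly, `ASkewSGD` takes an ordinary SGD step, and `SGDA` multipliers started at zero stay at zero.

**Corollary 1.** Under Assumptions 1 and 2, run either method on the hidden matrices from $w^l=Q(Z^l)$, with primal step size $\gamma m$. Suppose that the tolerances are bounded below independently of $m$ and that the initial multipliers are zero. Then w.o.p., rounding any of the first $T$ iterates to the nearest levels returns the initial hidden matrices.

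*Proof.* By Theorem 2 and (2), each hidden weight of the reference run moves by $\prec m^{-1/2}$. W.o.p. it therefore stays strictly feasible and keeps its nearest level. By induction on the steps, both methods coincide with the reference run. □

In the task above, their rounded output stays near $1/2$, while that of Algorithm 1 approaches $2$. The corollary does not address other initializations, or tolerances that shrink with the width.

## 7 CONCLUSION

For smooth networks of fixed depth trained for a fixed number of steps, one bit per hidden weight suffices to reproduce full-precision feature learning as the width grows. For straight-through training, the worst-case prediction gap is $m^{-1/2+o(1)}$. Our constants depend on the depth and the number of steps, and we make no claim about runs whose length grows with the width. Such runs, ReLU networks and quantized activations remain open.

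## A CONCENTRATION TOOLS AND THE FULL-PRECISION EXECUTION

Throughout, $C$ denotes constants depending only on the program, $Q$ and $\rho$. We collect the vectors in an array $p\in\mathbb R^{m\times R}$ with rows $p_i$, and write $\|p\|^2=m^{-1}\sum_i|p_i|^2$ and $\|p\|_\infty=\max_i|p_i|$. Let $\Phi_r(p)$ and $\Psi_r(p)$ be the full-precision and quantized rules for line $r$. They depend only on the first $r-1$ columns, and they coincide on averaging lines.

Write $S=Q(Z)$. We use three standard facts (Vershynin, 2018), the first two also conditionally.

- *Hoeffding's inequality:* a sum of independent centered terms bounded by $b_1,b_2,\dots$ is $\prec(\sum b_j^2)^{1/2}$.
- *Chernoff's inequality:* a sum of independent indicators with total mean $\mu$ is $\prec\mu+1$.
- $\|S\|_{\rm op}\le C\sqrt m$ w.o.p., because the entries are independent, centered and bounded.

**Lemma 1.** (Uniform Row Bound) Let $\mathcal P$ be a ball of arrays of radius at most $m$ in $\|\cdot\|_\infty$. Let $Y_1,\dots,Y_m$ be independent random functions on $\mathcal P$, each $m^C$-Lipschitz. Suppose that each $Y_i(p)$ is a sum of independent centered terms whose squared bounds add up to at most $s^2$, where $s\ge1/m$. Then $\sup_{p\in\mathcal P}\|Y(p)\|\prec s$.

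*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_i(p)}\le e^{\lambda^2s^2/2}$. Integrating over a Gaussian $\lambda$ yields $\mathbb E\exp(Y_i(p)^2/4s^2)\le\sqrt2$. Hence

$$\mathbb P\big(\|Y(p)\|^2>4As^2\log m\big)\le2^{m/2}m^{-Am}.$$

An $m^{-C-1}$-net of $\mathcal P$ has $m^{O(m)}$ points. Take a union bound with $A$ large, and use the Lipschitz property. □

**Lemma 2.** (Smoothness) Suppose that $B\ge2$ bounds $\|p\|_\infty$, $\|p'\|_\infty$ and every $\|S\|_{\rm op}/\sqrt m$. Then

$$\|\Phi_r(p')-\Phi_r(p)\|\le B^C\|p'-p\|,$$

$$\|\Phi_r(p')-\Phi_r(p)-D\Phi_r(p)(p'-p)\|\le B^C\|p'-p\|_\infty^2.$$

*Proof.* On an averaging line, each summand changes by at most $B^C(|p'_i-p_i|+|p'_j-p_j|)$. Its Taylor remainder is at most $B^C\|p'-p\|_\infty^2$. A matrix line is the sum of the linear map $Sx/\sqrt m$ and an averaging line with the tame function $\kappa F(p_i,p_j)x_j$. □

**Lemma 3.** (Bounded Coordinates) We have $\|\bar p\|_\infty\prec1$.

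*Proof.* We use induction on the line $r$. The only term that needs an argument is $(S\bar x)_i/\sqrt m$. Let $S_i$ be row $i$ of $S$. Let $p'$ be the full-precision execution in which these entries are replaced by zero in every use of $S$ or $S^\top$. Then $p'$ is independent of $S_i$.

We claim that $\|\bar v^s-v'^s\|_2\prec1$ for all $s<r$, by induction on $s$. The earlier columns of $p'$ have entries $\prec1$, because they are within Euclidean distance $\prec1$ of those of $\bar p$. Lemma 2 then gives $\|\Phi_s(\bar p)-\Phi_s(p')\|_2\prec1$.

It remains to account for the deleted entries. If line $s$ multiplies a vector $y'$ by $S$, they change a single coordinate by $S_i\cdot y'/\sqrt m$, which is $\prec1$ by Hoeffding's inequality. If it multiplies by $S^\top$, they change the result by $y'_iS_i/\sqrt m$, whose Euclidean norm is $\prec1$. This proves the claim. Finally,

$$|S_i\cdot\bar x|/\sqrt m\le|S_i\cdot x'|/\sqrt m+C\|\bar x-x'\|_2\prec1.\qquad\square$$

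## B PROOF OF THEOREM 2

We must show that the quantized execution has entries $\prec1$, and that its vectors and their averages are within $\prec m^{-1/4}$ and $\prec m^{-1/2}$ of their full-precision values. Lemmata 4 and 5 construct an approximate quantized execution. Lemma 6 compares it with the true one.

### B.1 Revealing the Latent Weights by Scale

Choose $0<\omega_0\le1$ such that the intervals $[\theta-\omega_0,\theta+\omega_0)$, $\theta\in\Theta$, are disjoint and $\rho$ is Lipschitz and bounded below on each. Fix a large integer $K$ and set

$$L=\lceil m^{1/(K+1)}\rceil,\qquad \omega_k=\omega_0L^{-k}\quad(0\le k\le K).$$

For large $m$ we have $\omega_0L/(2m)\le\omega_K\le L/m$.

Divide each of these intervals into half-open *inner cells* of length $\omega_k$. Call the components of the remaining set *outer cells*. Let $\mathcal F_k$ be generated by the inputs and the level-$k$ cells of all latent entries. These $\sigma$-fields increase with $k$. Since $Q$ is constant on each cell, $\bar p$ is $\mathcal F_0$-measurable. Given $\mathcal F_k$, the entries of a latent matrix are independent, each with density proportional to $\rho$ on its cell.

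For each matrix line, let $t_{ij}(p)$ be $F(p_i,p_j)/\sqrt m$ clipped to $[-\omega_0/2,\omega_0/2]$. The clipping is inactive w.o.p. at arrays with entries $\prec1$. For $t$ in this interval, define

$$M_{k,ij}(t)=\mathbb E[Q(Z_{ij}+t)\mid\mathcal F_k],\qquad N_{k,ij}=M_{k,ij}-M_{k-1,ij}.$$

On an outer cell, $M_{k,ij}$ is constant. On an inner cell, the conditional density is at most $C/\omega_k$. Also $M_{k,ij}(0)=S_{ij}$. It follows that

$$M_{k,ij}\text{ and }N_{k,ij}\text{ are }(C/\omega_k)\text{-Lipschitz},\qquad |N_{k,ij}(t)|\le C\min\{1,|t|/\omega_k\}. \tag{6}$$

Given $\mathcal F_{k-1}$, the random functions $N_{k,ij}$ of a fixed line are independent and centered.

We next count entries near a threshold. Put

$$D_{ij}(p)=\operatorname{dist}(Z_{ij}+t_{ij}(p),\Theta).$$

Let $D^k_{ij}(p)$ be the same distance with $Z_{ij}$ replaced by its level-$k$ cell. For fixed $p$ it is $\mathcal F_k$-measurable, and

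$$N_{k,ij}(t_{ij}(p))=0\quad\text{whenever }D^{k-1}_{ij}(p)>0. \tag{7}$$

Let $\Lambda_k(p)$ be the least $\Lambda\ge1$ such that, for every matrix line and every $u\ge\omega_k$, each row and each column has at most $\Lambda mu$ entries with $D_{ij}(p)\le u$. Then, for $u\ge\omega_k$,

$$\text{each row and column has at most }C\Lambda_k(p)\,mu\text{ entries with }D^k_{ij}(p)\le u. \tag{8}$$

Indeed, (8) is trivial for $u\ge\omega_0/2$. For smaller $u$ only inner cells contribute, and for these $D_{ij}\le D^k_{ij}+\omega_k\le2u$.

### B.2 An Approximate Quantized Execution

Define the response $\mathcal Rg$ to a forcing array $g$ recursively by

$$(\mathcal Rg)^r=D\Phi_r(\bar p)(\mathcal Rg)+g^r,$$

with zero response on input lines. This linear operator is $\mathcal F_0$-measurable. Its Euclidean operator norm is $\prec1$ by Lemmata 2 and 3.

Let $G_k(p)$ vanish outside the matrix lines. On a matrix line $r$, with $x$ the relevant column of $p$, set

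$$G^r_k(p)_i=m^{-1/2}\sum_jN_{k,ij}(t_{ij}(p))\,x_j.$$

Now define

$$p^{(0)}=\bar p,\qquad p^{(k)}=p^{(k-1)}+\mathcal RG_k(p^{(k-1)}),\qquad \hat p=p^{(K)}. \tag{9}$$

The array $p^{(k)}$ is $\mathcal F_k$-measurable. Put

$$\sigma_k=\sqrt{\omega_{k-1}}\,\min\Big\{1,\frac1{\sqrt m\,\omega_k}\Big\}\le\min\big\{\sqrt{\omega_{k-1}},\ \sqrt L\,m^{-1/4}\big\},$$

where we used $\min\{1,y\}\le\sqrt y$.

**Lemma 4.** (One Scale at a Time) For $1\le k\le K$:

(a) $\|p^{(k)}-p^{(k-1)}\|_\infty\prec\sigma_k$;

(b) each column of $p^{(k)}-p^{(k-1)}$ has average $\prec\sigma_k/\sqrt m$;

(c) $\Lambda_k(p^{(k)})\prec1$.

*Proof.* We use induction on $k$. Initially $\Lambda_0(\bar p)\le1/\omega_0$ and $\|\bar p\|_\infty\prec1$. At stage $k$ we may therefore assume that $\Lambda_{k-1}(p^{(k-1)})\prec1$ and $\|p^{(k-1)}\|_\infty\prec1$.

Let $e$ be a deterministic array of Euclidean norm one, and put $c=\mathcal R^\top e$. Then $c$ is $\mathcal F_0$-measurable and has Euclidean norm $\prec1$. The inner product of $e$ with $p^{(k)}-p^{(k-1)}$ is the sum, over the matrix lines, of

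$$m^{-1/2}\sum_{i,j}c^r_i\,N_{k,ij}\big(t_{ij}(p^{(k-1)})\big)\,x^{(k-1)}_j.$$

Given $\mathcal F_{k-1}$, these terms are independent and centered. By (7) and (8), they vanish outside an $\mathcal F_{k-1}$-measurable set with $\prec m\omega_{k-1}$ entries per row. By (6), their squared bounds add up to

$$\prec m^{-1}\sum_i(c_i^r)^2\cdot m\omega_{k-1}\cdot\min\Big\{1,\frac{1}{m\omega_k^2}\Big\}\prec\sigma_k^2.$$

Hoeffding's inequality bounds the inner product by $\prec\sigma_k$. Taking $e$ supported on one entry gives (a). Taking $e$ equal to $m^{-1/2}$ on one column gives (b).

For (c), we first show that $\Lambda_k(p^{(k-1)})\prec1$. The range $u\ge\omega_{k-1}$ is the induction hypothesis, so let $\omega_k\le u<\omega_{k-1}$. An entry with $D_{ij}(p^{(k-1)})\le u$ must have $D_{ij}^{k-1}(p^{(k-1)})\le\omega_{k-1}$. By (8), each row and column has $\prec m\omega_{k-1}$ such candidates.

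Given $\mathcal F_{k-1}$, the candidates qualify independently, each with probability at most $Cu/\omega_{k-1}$. For an inner cell this follows from the density bound. For an outer cell the probability is zero unless $u\ge\omega_0/2$, and then the bound is trivial. Chernoff's inequality gives a count $\prec mu$. It suffices to apply it to $O(\log m)$ dyadic values of $u$.

Finally, by (a), passing from $p^{(k-1)}$ to $p^{(k)}$ changes every $t_{ij}$ by

$$\prec\sqrt{\omega_{k-1}/m}=\sqrt{\omega_kL/m}\le C\omega_k.$$

The new count at distance $u\ge\omega_k$ is therefore bounded by the old count at a distance $\prec u$. This proves (c). □

Summing over the scales gives, for every $k$ and $r$,

$$\|\hat p-\bar p\|_\infty\prec\sqrt L\,m^{-1/4},\qquad \|\hat p-p^{(k-1)}\|_\infty\prec\sqrt{\omega_{k-1}},\qquad \langle\hat v^r-\bar v^r\rangle\prec\sqrt L\,m^{-3/4}. \tag{10}$$

**Lemma 5.** (Small Residual) Every non-input line satisfies $\|\hat v^r-\Psi_r(\hat p)\|\prec Lm^{-1/2}$.

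*Proof.* By (9) and the definition of $\mathcal R$,

$$\hat v^r=\Phi_r(\bar p)+D\Phi_r(\bar p)(\hat p-\bar p)+\sum_{k=1}^KG_k^r(p^{(k-1)}).$$

Lemma 2 and (10) give

$$\Big\|\hat v^r-\Phi_r(\hat p)-\sum_{k=1}^KG^r_k(p^{(k-1)})\Big\|\prec Lm^{-1/2}. \tag{11}$$

This settles the averaging lines. On a matrix line, we decompose each entry as

$$Q(Z+t)-S-\kappa t=\big[M_0(t)-S-\kappa t\big]+\sum_{k=1}^KN_k(t)+\big[Q(Z+t)-M_K(t)\big].$$

Correspondingly, w.o.p.,

$$\Psi_r(\hat p)-\Phi_r(\hat p)=E_{\rm coarse}+\sum_{k=1}^KG_k^r(\hat p)+E_{\rm fine}.$$

By (11), it remains to bound $E_{\rm fine}$, $E_{\rm coarse}$ and the differences $G_k^r(\hat p)-G_k^r(p^{(k-1)})$. Fix a small $\tau>0$.

**Claim 1.** $\|E_{\rm fine}\|\prec Lm^{-1/2}$.

The last bracket is bounded, and it vanishes unless $D^K_{ij}(\hat p)=0$. By (8) and Lemma 4(c), each row has $\prec m\omega_K\le L$ such entries. Each contributes $\prec m^{-1/2}$.

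**Claim 2.** $\|E_{\rm coarse}\|\prec m^{-1/2}$.

By (3), for deterministic $t$ the first bracket equals

$$\big[M_0(t)-S-\mathbb E\,Q(Z+t)\big]+O(t^2).$$

At $\hat p$, the quadratic terms contribute $\prec m^{-1/2}\cdot m\cdot m^{-1}$ to each coordinate. The remaining random functions of $t$ are independent over the entries, centered, Lipschitz and bounded by $C|t|$. Apply Lemma 1 to their row sums on the ball $\|p\|_\infty\le m^\tau$, with $s=m^{C\tau-1/2}$. This ball contains $\hat p$ w.o.p., and $\tau$ is arbitrary.

**Claim 3.** $\|G^r_k(\hat p)-G^r_k(p^{(k-1)})\|\prec Lm^{-1/2}$.

Condition on $\mathcal F_{k-1}$. Work on the event that $\|p^{(k-1)}\|_\infty\le m^\tau$ and that, for all $u\ge\omega_{k-1}$, each row has at most $m^{1+\tau}u$ entries with $D^{k-1}_{ij}(p^{(k-1)})\le u$. This event is $\mathcal F_{k-1}$-measurable and holds w.o.p.

Let $\mathcal P$ be the ball of radius $m^\tau\sqrt{\omega_{k-1}}$ around $p^{(k-1)}$. It contains $\hat p$ w.o.p., by (10). Within this ball, each $t_{ij}$ varies by at most

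$$m^{C\tau}\sqrt{\omega_{k-1}/m}\le m^{C\tau}\omega_{k-1}.$$

By (7), only an $\mathcal F_{k-1}$-measurable set of at most $m^{1+C\tau}\omega_{k-1}$ entries per row can contribute to

$$Y(p)=G^r_k(p)-G^r_k(p^{(k-1)}),\qquad p\in\mathcal P.$$

By (6),

$$|N_k(t)x-N_k(t')x'|\le\frac{C}{\omega_k}\big(|t-t'||x|+|t'||x-x'|\big).$$

Each term of $Y_i(p)$ is therefore at most $m^{C\tau}\sqrt{\omega_{k-1}}/(m\omega_k)$. The terms are conditionally independent and centered, and their squared bounds add up to at most

$$m^{C\tau}\cdot m\omega_{k-1}\cdot\frac{\omega_{k-1}}{m^2\omega_k^2}=m^{C\tau}\frac{L^2}{m}.$$

Lemma 1, applied conditionally, proves the claim and hence the lemma. □

### B.3 Comparison with the True Execution

The map $\Psi_r$ is discontinuous. Relative to $\hat p$, however, it is Lipschitz up to a small additive error.

**Lemma 6.** (Stability) There is a constant $C_0$, independent of $K$, with the following property. Suppose that $B\ge2$ bounds $\|p\|_\infty$, $\|\hat p\|_\infty$, $\Lambda_K(\hat p)$ and every $\|S\|_{\rm op}/\sqrt m$, and that $B^{C_0}\le\sqrt m$. Then

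$$\|\Psi_r(p)-\Psi_r(\hat p)\|\le B^{C_0}\log m\,\big(\|p-\hat p\|+Lm^{-1/2}\big).$$

Only the first $r-1$ columns of $p$ enter the hypothesis and the conclusion.

*Proof.* Averaging lines are covered by Lemma 2. On a matrix line, let $w$ and $\hat w$ be the quantized matrices at $p$ and $\hat p$. For $C_0$ large, the clipping in $t_{ij}$ is inactive.

Let $I_u$ be the $0/1$ matrix indicating $D_{ij}(\hat p)\le u$. For $u\ge\omega_K$, its row and column sums are at most $Bmu$. Hence $\|I_u\|_{\rm op}\le Bmu$ by Schur's test.

Set $\alpha_i=\omega_K+B^C|p_i-\hat p_i|/\sqrt m$, with $C$ chosen so that

$$|t_{ij}(p)-t_{ij}(\hat p)|\le\max\{\alpha_i,\alpha_j\}.$$

If $w_{ij}\ne\hat w_{ij}$, a threshold lies between their arguments, so $D_{ij}(\hat p)\le\max\{\alpha_i,\alpha_j\}$. For $u\in\{\omega_K,2\omega_K,4\omega_K,\dots\}$, let $A_u=\{j:u/2<\alpha_j\le u\}$. Only $O(\log m)$ of these sets are nonempty. The number $n_i$ of differing entries in row $i$ satisfies

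$$n_i\le Bm\alpha_i+\sum_u(I_u\mathbf 1_{A_u})_i.$$

Since $u\|\mathbf 1_{A_u}\|\le2\|\alpha\|$, we obtain $\|n\|\le CBm\log m\,\|\alpha\|$. Thus

$$\|m^{-1/2}(w-\hat w)x\|\le CBm^{-1/2}\|n\|\le B^C\log m\,\big(\|p-\hat p\|+Lm^{-1/2}\big).$$

Next, $\hat w-S$ has bounded entries and is supported on $I_u$ with $u=B^C/\sqrt m\ge\omega_K$. It follows that $\|\hat w\|_{\rm op}\le B^C\sqrt m$, and so

$$\|m^{-1/2}\hat w(x-\hat x)\|\le B^C\|p-\hat p\|.$$

Adding the two estimates proves the lemma. □

*Proof of Theorem 2.* Define $c_0=0$ and $c_r=(C_0+1)c_{r-1}+1$. These numbers do not depend on $K$. Take $K$ large enough that $L^{C_0c_R}\le m^{1/4}$ for large $m$. We show by induction that the true quantized execution satisfies

$$\|v^r-\hat v^r\|\prec L^{c_r}m^{-1/2}. \tag{12}$$

The inputs agree. Suppose that (12) holds before line $r$. Since $\|v\|_\infty\le\sqrt m\,\|v\|$ and $\|\hat p\|_\infty\prec1$, the earlier quantized vectors have entries $\prec L^{c_{r-1}}$. Lemma 6 therefore applies w.o.p. with $B\prec L^{c_{r-1}}$. Together with Lemma 5, it gives

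$$\|v^r-\hat v^r\|\le\|\Psi_r(p)-\Psi_r(\hat p)\|+\|\Psi_r(\hat p)-\hat v^r\|\prec L^{c_r}m^{-1/2}.$$

This proves (12). Combining it with (10), we find

$$\|v^r\|_\infty\prec L^{c_R},\qquad \|v^r-\bar v^r\|\prec L^{c_R}m^{-1/4},\qquad \langle v^r-\bar v^r\rangle\prec L^{c_R}m^{-1/2}.$$

The left sides do not depend on $K$, and $L^{c_R}=O(m^{c_R/(K+1)})$. Since $K$ can be arbitrarily large, the factors $L^{c_R}$ can be dropped. Lemma 3 supplies the bound on $\bar v^r$. □

## C PROOF OF THEOREM 3

Consider one hidden matrix, with initial signs $S$. Generate the flips at step $s$ from a fresh matrix $V^s$ of independent uniform variables on $(0,1)$. An entry flips when $V^s_{ij}<-w_{ij}\Delta_{s,ij}$, where $\Delta_s$ is the update (2). Put $Z^s=S\odot V^s$ and

$$\tilde w_t=S+\sum_{s\le t}\big[\operatorname{sign}(Z^s+\Delta_s)-S\big]. \tag{13}$$

A product with $\tilde w_t$ or its transpose is a fixed linear combination of matrix lines. For $S$ itself we use $Z^1$ with $F=0$. Training with (13) is therefore a program with $\kappa=1$. Its full-precision execution uses $S+\sum_{s\le t}\bar\Delta_s$, which is the reference run.

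Each $Z^s$ has i.i.d. entries uniform on $[-1,1]$, but matrices belonging to the same layer share their signs. This does not affect Appendices A and B. Lemma 3 involves only the sign matrices, which are independent across layers. The other lemmata treat one matrix line at a time. They use only its marginal law and the conditional law of its entries given $\mathcal F_k$. With $\omega_0=1$, the level-zero cells are the signs. Given $\mathcal F_k$, all entries are thus still independent and uniform on their cells.

It remains to account for the difference between $w_t$ and $\tilde w_t$. We view Algorithm 2 as the quantized execution of the program above, with the extra error $m^{-1/2}(w_t-\tilde w_t)x$, or its transposed version, in each line that forms the linear combination.

Suppose that the induction (12) has reached such a line with exponent $c$. W.o.p. all earlier update entries are at most $u=L^{Cc+1}/\sqrt m$ in absolute value. At a step with $V^s_{ij}>u$, neither $w_{ij}$ nor $\tilde w_{ij}$ changes. If at most one step has $V^s_{ij}\le u$, both rules act on the original sign at that step, and they agree almost surely.

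The two matrices can therefore differ only where two of the $V^s_{ij}$ are at most $u$. These events are independent over the entries and have probability at most $T^2u^2$. By Chernoff's inequality, each row and column contains $\prec L^{2Cc+2}$ such entries. The entries of $w_t-\tilde w_t$ are bounded by $2T+2$, and $\|x\|_\infty\prec L^c$. The extra error is consequently

$$\prec L^{(2C+1)c+2}\,m^{-1/2}.$$

So (12) holds with larger exponents $c_r$ that are still independent of $K$. The conclusions of Theorem 2 follow, and the net argument in the proof of Theorem 1 gives (4). □
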